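\documentclass[journal]{IEEEtran}

\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{^{\texttt{P}}}
\newcommand{\im}{^{\texttt{Q}}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\dist}{\texttt{dist}}

\title{\LARGE\bf A Short Convergence Proof for Distributed Voltage Control\\
with Bounded Delays under Linearized Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magn\'usson, Qu, and Li introduced a voltage controller for radial networks in which neighboring buses exchange delayed messages. Their main theorem states that, under linearized power flow, bounded delays, and an explicit step-size limit, the power injections converge to the feasible point of least quadratic cost. We give a short proof that sums the squared control errors directly. It uses \emph{no dual function, no descent lemma, and no compactness argument}. For lines with nonnegative resistance and reactance, as in the standard model, the proof covers the whole step-size interval of the original theorem, and it gives a step-size limit without the factor $\sqrt N$, where $N$ is the number of buses. It also replaces Slater's condition by feasibility and bounds the total squared error explicitly.
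\end{abstract}

\section*{Nomenclature}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\mathcal N,\mathcal E$] The buses $\{1,\dots,N\}$ other than the feeder; the lines.
\item[$\sigma_i,\mathcal C_i,\mathcal P_i$] The parent of bus $i$; its children; the lines between the feeder and $i$.
\item[$d$] $\max_{i,j\in\mathcal N}\dist(i,j)$, where $\dist$ counts lines.
\item[$\tau_{\max},T$] The bound on the link delays; $T=(\tau_{\max}+1)d$.
\end{IEEEdescription}

\subsection{Variables and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$u,v$] The injections $u=(p,q)$; the squared voltages.
\item[$\mu,\lambda$] The prices $\mu=(\un\lambda,\bar\lambda)$; the net prices $\lambda=\un\lambda-\bar\lambda$.
\item[$z$] The estimate $(z\re,z\im)$ of $(R\lambda,X\lambda)$.
\end{IEEEdescription}

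\subsection{Notations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\lceil\cdot\rceil_+,\lbrack\cdot\rbrack_a^b$] Projection onto the nonnegative orthant; onto $[a,b]$.
\item[$\|\cdot\|,\|\cdot\|_F$] The Euclidean or spectral norm; the Frobenius norm.
\item[$\|y\|_n$] $\big(\sum_{t=0}^n\|y(t)\|^2\big)^{1/2}$, for a sequence of vectors $y$.
\end{IEEEdescription}

\section{Introduction}

\subsection{Motivation}
A distributed voltage controller has to act on information that is out of date. The \textbf{DIST-OPT} algorithm of Magn\'usson, Qu, and Li~\cite{MQL} is designed for this situation. Each bus turns its voltage violations into a price, the prices are relayed through the network, and each bus sets its power from whatever has reached it. Theorem~1 of~\cite{MQL} asserts that the powers converge to the optimum if the power flow is linear, the delays are bounded, and the step-size is below an explicit limit. The analysis takes four lemmas and five appendices. Our purpose is to show that a much shorter argument suffices.

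\subsection{Related Work}
The proof in~\cite{MQL} adapts the one of Low and Lapsley~\cite{LL}, which builds on Bertsekas and Tsitsiklis~\cite[Sec.~7.5]{BT}. One shows that the dual function has a Lipschitz gradient, bounds the gradient error due to the delays, and applies the descent lemma to see that the price increments vanish. A second stage then bounds the dual level sets by Slater's condition, proves that all limit points are dual optimal, and returns to the primal variables. Bianchi, Ananduta, and Grammatico~\cite{BAG} follow the same two stages for more general problems. Su et al.~\cite{Su} obtain rates and allow inexact subproblems, again starting from ascent of the dual function. A different voltage controller is analyzed in~\cite{Wang} as a randomized fixed-point iteration.

We start instead from the classical proof for Uzawa's method without delays, which tracks the distance to one optimal multiplier~\cite[Sec.~9.4]{Ciarlet}. We then treat the delay as a perturbation with small gain. This idea is familiar in control~\cite{KL}. In particular, continuous-time congestion control has been studied through passivity~\cite{WA}, small-gain arguments~\cite{FAW}, and integral quadratic constraints~\cite{PL}. Two elementary devices are taken from~\cite{BT,LL,MQL}: a delay error is a sum of recent increments, and a projected step satisfies the first inequality in~\eqref{eq:proj} below.

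\subsection{Main Contributions}
We prove the convergence theorem of~\cite{MQL} by three short estimates. The key observation is that, because the prices start at zero, their increments are bounded in $\ell^2$ by the control error itself. The effect of the delays can therefore be absorbed in Uzawa's inequality, and the control error is square summable. This removes both the study of the dual function and the entire second stage described above. The only optimization result we quote is the existence of Lagrange multipliers for linear constraints. We also prove the required property of the messages, stated in~\cite[Lemma~2]{MQL}, by following a single path in the tree.

With nonnegative line resistances and reactances, the argument needs only feasibility and allows larger step-sizes than~\cite{MQL}. Remark~\ref{rem:signs} states what it gives for arbitrary signs.

\section{System Model and Problem Formulation}

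\subsection{System Model: Linearized Branch Flow}
The network is a tree on $\{0\}\cup\mathcal N$, rooted at the feeder $0$. Line $(h,k)\in\mathcal E$ has resistance $r_{hk}\ge0$ and reactance $x_{hk}\ge0$. These physical signs are standard for the model~\cite{Zhou,ZL}, although~\cite{MQL} does not write them out. Active and reactive injections $p,q\in\R^N$ produce the squared voltages
\begin{equation}\label{eq:lin}
v(p,q)=Rp+Xq+\mathbf 1v_0,
\end{equation}
where $R$ and $X$ are the symmetric matrices
\[
R_{ij}=2\!\!\sum_{(h,k)\in\mathcal P_i\cap\mathcal P_j}\!\! r_{hk},\qquad
X_{ij}=2\!\!\sum_{(h,k)\in\mathcal P_i\cap\mathcal P_j}\!\! x_{hk}.
\]

\subsection{Optimal Voltage Control}
The desired operating point solves
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{p,q\in\R^N}{\text{minimize}}&&C(p,q)\\
&\text{subject to}&&\un v\le v(p,q)\le\bar v,\\
&&&\un p\le p\le\bar p,\quad \un q\le q\le\bar q,
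\end{aligned}
\end{equation}
where, up to an additive constant,
\[
C(p,q)=\sum_{i=1}^N\Big(\frac{a_i\re}{2}p_i^2+b_i\re p_i+\frac{a_i\im}{2}q_i^2+b_i\im q_i\Big)
\]
and $a_{\min}:=\min_i\min\{a_i\re,a_i\im\}>0$. If the problem is feasible, it has a unique solution $u^\star=(p^\star,q^\star)$.

\section{Algorithm and Main Results}

\subsection{Algorithm}
We recall the controller of~\cite{MQL}. The integer $\tau_{ij}(t)\ge0$ is the delay from bus $i$ to its neighbor $j$, and $\gamma>0$ is the step-size. Every bus $i\in\mathcal N$ repeats Steps 2--5 for $t=0,1,\dots$

\noindent\rule{\columnwidth}{1.5pt}

\noindent\textbf{DIST-OPT}

\vspace{-0.2cm}
\noindent\rule{\columnwidth}{1.5pt}
\begin{enumerate}[\bf STEP 1]
\item \textbf{Initialization:} All prices, estimates, and messages are zero at times $t\le0$.

\item \textbf{Local Control:} Inject
\[
p_i(t)=\Big[\tfrac{z_i\re(t)-b_i\re}{a_i\re}\Big]_{\un p_i}^{\bar p_i},\quad
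q_i(t)=\Big[\tfrac{z_i\im(t)-b_i\im}{a_i\im}\Big]_{\un q_i}^{\bar q_i}.
\]

\item \textbf{Local Measurement:} Observe $v_i(t)=v_i(p(t),q(t))$ and set
\begin{align*}
\un\lambda_i(t+1)&=\lceil\un\lambda_i(t)+\gamma(\un v_i-v_i(t))\rceil_+,\\
\bar\lambda_i(t+1)&=\lceil\bar\lambda_i(t)+\gamma(v_i(t)-\bar v_i)\rceil_+,\\
\lambda_i(t+1)&=\un\lambda_i(t+1)-\bar\lambda_i(t+1).
\end{align*}

\item \textbf{Communication:} Send to the parent
\[
\alpha_i(t+1)=\lambda_i(t+1)+\sum_{l\in\mathcal C_i}\hat\alpha_l(t),
\]
and to each child $j$
\begin{multline*}
\beta_j\re(t+1)=\hat\beta_i\re(t)\\
+R_{ii}\Big(\lambda_i(t+1)+\sum_{l\in\mathcal C_i\setminus\{j\}}\hat\alpha_l(t)\Big).
\end{multline*}
The feeder sends zeros. The values received are
\begin{align*}
\hat\alpha_i(t+1)&=\alpha_i(t+1-\tau_{i\sigma_i}(t)),\\
\hat\beta_j\re(t+1)&=\beta_j\re(t+1-\tau_{ij}(t)).
\end{align*}

\item \textbf{Local Computation:} Set
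\begin{multline*}
z_i\re(t+1)=\hat\beta_i\re(t+1)\\
+R_{ii}\Big(\lambda_i(t+1)+\sum_{l\in\mathcal C_i}\hat\alpha_l(t+1)\Big).
\end{multline*}
\end{enumerate}
The variables $\beta\im,\hat\beta\im,z\im$ obey the same rules with $X$ in place of $R$.

\noindent\rule{\columnwidth}{1.5pt}

\subsection{Main Results}
Recall that $T=(\tau_{\max}+1)d$, and put
\[
L=\frac{2(\|R\|^2+\|X\|^2)}{a_{\min}},\qquad \kappa=\min\{2,\sqrt N\}.
\]

\begin{theorem}\label{thm:main}
Consider the linear model~\eqref{eq:lin} with $r_{hk},x_{hk}\ge0$. Suppose that Problem~\eqref{eq:problem} is feasible, that all delays are at most $\tau_{\max}$, and that $\gamma>0$ satisfies
\begin{equation}\label{eq:step}
\theta:=2-\gamma L(1+\kappa T)>0.
\end{equation}
Then the injections $u(t)=(p(t),q(t))$ of \textbf{DIST-OPT} satisfy
\begin{equation}\label{eq:bound}
\sum_{t=0}^\infty\|u(t)-u^\star\|^2\le\frac{\|\mu^\star\|^2}{\gamma a_{\min}\theta},
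\end{equation}
where $\mu^\star$ is any Lagrange multiplier of the voltage constraints. In particular, $(p(t),q(t))\to(p^\star,q^\star)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Theorem~1 of~\cite{MQL} asserts this convergence under Slater's condition for
\begin{equation}\label{eq:oldstep}
0<\gamma<\frac{2}{(1+(T+1)\sqrt N)L}.
\end{equation}
Slater's condition implies feasibility, and~\eqref{eq:oldstep} implies~\eqref{eq:step} because $\kappa\le\sqrt N$. So that theorem follows. Since also $\kappa\le2$, every $0<\gamma<2/((1+2T)L)$ is admissible.

\begin{remark}\label{rem:signs}
The signs of $r_{hk}$ and $x_{hk}$ enter only through inequality~\eqref{eq:offdiag}. For arbitrary signs it holds with $\kappa=2\sqrt N$, because $\|M^\circ\|\le\|M\|_F\le\sqrt N\|M\|$. Hence so does Theorem~\ref{thm:main}. We do not claim all of~\eqref{eq:oldstep} in that case. We do still cover every step-size reached by the argument in~\cite{MQL}, whose final inequality in Appendix~E requires $\gamma L(1+2(T+1)\sqrt N)<2$.
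\end{remark}

\section{Proof Intuition}\label{sec:intuition}

We first write the algorithm in vector form. The voltage constraints read $g(u)\le0$, where
\[
g(u)=\begin{bmatrix}\un v-v(u)\\ v(u)-\bar v\end{bmatrix}=g(0)-Bu,\quad
B=\begin{bmatrix}R&X\\-R&-X\end{bmatrix}.
\]
We have $B\tran\mu=(R\lambda,X\lambda)$. Since $\|Bu\|=\sqrt2\,\|Rp+Xq\|$, the Cauchy--Schwarz inequality gives $\|B\|\le\rho$, where
\[
\rho^2:=2(\|R\|^2+\|X\|^2)=a_{\min}L.
\]
With $\Phi$ denoting the map in Step 2, Steps 2 and 3 become
\begin{equation}\label{eq:iter}
u(t)=\Phi(z(t)),\quad \mu(t+1)=\lceil\mu(t)+\gamma g(u(t))\rceil_+.
\end{equation}
The map $\Phi$ acts on each coordinate by a nondecreasing function of slope at most $1/a_{\min}$. Thus, for all $z$ and $z'$,
\begin{equation}\label{eq:mono}
\langle z-z',\Phi(z)-\Phi(z')\rangle\ge a_{\min}\|\Phi(z)-\Phi(z')\|^2.
\end{equation}

Put $g^\star=g(u^\star)\le0$. The cost is convex and all constraints are linear, so the Lagrange multiplier theorem applies without any further qualification~\cite[Secs.~3.4 and 5.2]{Bertsekas}. It gives $\mu^\star\ge0$ with $\langle\mu^\star,g^\star\rangle=0$ such that $u^\star$ minimizes $C(u)+\langle\mu^\star,g(u)\rangle$ over the box $[\un p,\bar p]\times[\un q,\bar q]$. This minimization splits into scalar quadratics on intervals, each solved by clipping. Hence
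\begin{equation}\label{eq:kkt}
u^\star=\Phi(B\tran\mu^\star),\qquad \mu^\star=\lceil\mu^\star+\gamma g^\star\rceil_+.
\end{equation}

The optimum would thus be a fixed point of~\eqref{eq:iter} if $z(t)$ were equal to $B\tran\mu(t)$. The messages produce this vector with outdated prices, as we prove in Appendix~\ref{app:messages}.

\begin{lemma}\label{lem:messages}
If all delays are at most $\tau_{\max}$, then for all $i\in\mathcal N$ and $t\ge0$ there are integers $s_{ij}(t)\in[0,T]$, with $s_{ii}(t)=0$, such that
\[
z_i\re(t)=\sum_{j=1}^N R_{ij}\lambda_j(t-s_{ij}(t)).
\]
The same holds for $z\im$ with $X$ in place of $R$.
\end{lemma}

The proof of Theorem~\ref{thm:main} compares three signals:
\begin{align*}
e(t)&=u(t)-u^\star&&\text{(control error)},\\
w(t)&=z(t)-B\tran\mu(t)&&\text{(delay error)},\\
\Delta(t)&=\mu(t+1)-\mu(t)&&\text{(price increment)}.
\end{align*}
A control error can persist only if there is a delay error. A delay error arises only if the prices move. The prices, in turn, move only as much as the control error allows. The last link carries a factor $\gamma$, so for small step-sizes the loop cannot sustain itself.

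\section{Conclusion}
Under linearized power flow and bounded delays, the convergence of \textbf{DIST-OPT} for the step-sizes~\eqref{eq:step} follows from Uzawa's inequality and two gain bounds. The proof relies on the linearity of~\eqref{eq:lin}, and it leaves open what can be guaranteed under the nonlinear AC model.

\begin{thebibliography}{99}

\bibitem{MQL}
S.~Magn\'usson, G.~Qu, and N.~Li, ``Distributed optimal voltage control with asynchronous and delayed communication,'' arXiv:1903.01065, 2019.

\bibitem{LL}
S.~H. Low and D.~E. Lapsley, ``Optimization flow control, I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, no.~6, pp. 861--874, 1999.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{BAG}
M.~Bianchi, W.~Ananduta, and S.~Grammatico, ``The distributed dual ascent algorithm is robust to asynchrony,'' arXiv:2105.01372, 2021.

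\bibitem{Su}
Y.~Su, Z.~Wang, M.~Cao, M.~Jia, and F.~Liu, ``Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness,'' arXiv:2103.02784, 2021.

\bibitem{Wang}
Z.~Wang \emph{et al.}, ``Asynchronous distributed voltage control in active distribution networks,'' arXiv:1908.06548, 2019.

\bibitem{Ciarlet}
P.~G. Ciarlet, \emph{Introduction to Numerical Linear Algebra and Optimisation}. Cambridge University Press, 1989.

\bibitem{KL}
C.-Y. Kao and B.~Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol.~40, no.~8, pp. 1429--1434, 2004.

\bibitem{WA}
J.~T. Wen and M.~Arcak, ``A unifying passivity framework for network flow control,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~2, pp. 162--174, 2004.

\bibitem{FAW}
X.~Fan, M.~Arcak, and J.~T. Wen, ``Robustness of network flow control against disturbances and time-delay,'' \emph{Systems Control Lett.}, vol.~53, no.~1, pp. 13--29, 2004.

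\bibitem{PL}
M.~Peet and S.~Lall, ``On global stability of Internet congestion control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

\bibitem{Zhou}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' arXiv:1801.02015, 2018.

\bibitem{ZL}
H.~Zhu and H.~J. Liu, ``Fast local voltage control under limited reactive power: Optimality and stability analysis,'' arXiv:1510.07013, 2015.

\bibitem{Bertsekas}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd~ed. Athena Scientific, 1999.

\end{thebibliography}

\appendices

\section{Convergence: Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $n\ge0$, and note that $g(u(t))=g^\star-Be(t)$.

\smallskip
\underline{a) The control error.}
By~\eqref{eq:iter}, \eqref{eq:mono}, and~\eqref{eq:kkt}, we have $\langle z(t)-B\tran\mu^\star,e(t)\rangle\ge a_{\min}\|e(t)\|^2$, that is,
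\[
\langle\mu(t)-\mu^\star,Be(t)\rangle\ge a_{\min}\|e(t)\|^2-\langle w(t),e(t)\rangle.
\]
The projection in~\eqref{eq:iter} and~\eqref{eq:kkt} is nonexpansive, and $\|B\|^2\le a_{\min}L$. Therefore
\begin{align*}
\|\mu(t+1)-\mu^\star\|^2
&\le\|\mu(t)-\mu^\star-\gamma Be(t)\|^2\\
&\le\|\mu(t)-\mu^\star\|^2+2\gamma\langle w(t),e(t)\rangle\\
&\quad-\gamma a_{\min}(2-\gamma L)\|e(t)\|^2.
\end{align*}
Summing over $t=0,\dots,n$, with $\mu(0)=0$, and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:A}
\gamma a_{\min}(2-\gamma L)\|e\|_n^2\le\|\mu^\star\|^2+2\gamma\|w\|_n\|e\|_n.
\end{equation}

\underline{b) The delay error.}
For $M\in\{R,X\}$, let $M^\circ$ have zero diagonal and off-diagonal entries $|M_{ij}|$. Then
\begin{equation}\label{eq:offdiag}
\|M^\circ\|\le\tfrac{\kappa}{2}\|M\|.
\end{equation}
Indeed, $0\le M^\circ\le M$ entrywise, so $\|M^\circ\|\le\|M\|$. Also, $M$ is a nonnegative combination of the matrices $\chi_\ell\chi_\ell\tran$, $\ell\in\mathcal E$, where $\chi_\ell$ is the indicator vector of $\{i:\ell\in\mathcal P_i\}$. Its eigenvalues thus lie in $[0,\|M\|]$, so
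\[
\|M^\circ\|\le\|M^\circ\|_F\le\big\|M-\tfrac12\|M\|I\big\|_F\le\tfrac{\sqrt N}{2}\|M\|.
\]

Now take absolute values entrywise. Lemma~\ref{lem:messages} bounds the first block $w\re(t)=z\re(t)-R\lambda(t)$ of $w(t)$ by
\[
|w\re(t)|\le R^\circ\sum_{s=1}^T|\lambda(t-s+1)-\lambda(t-s)|,
\]
and the second block likewise with $X^\circ$. Using~\eqref{eq:offdiag} and $\|\lambda(t+1)-\lambda(t)\|\le\sqrt2\|\Delta(t)\|$, we get
\[
\|w(t)\|\le\frac{\kappa\rho}{2}\sum_{s=1}^T\|\Delta(t-s)\|.
\]
Since $\Delta(t)=0$ for $t<0$, the triangle inequality for $\|\cdot\|_n$ yields
\begin{equation}\label{eq:B}
\|w\|_n\le\tfrac12\kappa T\rho\,\|\Delta\|_n.
\end{equation}

\underline{c) The price increments.}
Since $\mu(t)\ge0$, each coordinate of $\Delta(t)$ lies between $0$ and the same coordinate of $\gamma g(u(t))$. Hence
\begin{equation}\label{eq:proj}
\begin{aligned}
\|\Delta(t)\|^2&\le\gamma\langle g(u(t)),\Delta(t)\rangle\\
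&\le\gamma\langle g^\star,\Delta(t)\rangle+\gamma\rho\|e(t)\|\,\|\Delta(t)\|.
\end{aligned}
\end{equation}
Sum over $t=0,\dots,n$. Because $\mu(0)=0$, the terms with $g^\star$ telescope to $\gamma\langle g^\star,\mu(n+1)\rangle$, which is nonpositive since $g^\star\le0\le\mu(n+1)$. Thus $\|\Delta\|_n^2\le\gamma\rho\|e\|_n\|\Delta\|_n$, and so
\begin{equation}\label{eq:C}
\|\Delta\|_n\le\gamma\rho\,\|e\|_n.
\end{equation}

Together, \eqref{eq:B} and~\eqref{eq:C} give $2\|w\|_n\le\gamma a_{\min}L\kappa T\|e\|_n$. Inserting this in~\eqref{eq:A} leaves
\[
\gamma a_{\min}\theta\,\|e\|_n^2\le\|\mu^\star\|^2.
\]
Letting $n\to\infty$ proves~\eqref{eq:bound}, and hence $e(t)\to0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:messages}}\label{app:messages}

Set the delays to zero for $t<0$. The equations in Steps 4 and 5 then hold for every integer $t$, since they read $0=0$ for $t<0$. Set also $\lambda_0=\hat\beta_0\re=R_{00}=0$, so that the zero messages of the feeder obey Step 4.

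The estimate $z_i\re$ combines $\lambda_i$ with one message from each neighbor of $i$. A message from a bus to a neighbor combines the sender's own price with one message from each of its \emph{other} neighbors. So when we substitute Step 4 repeatedly into Step 5, each substitution moves one line further from $i$. The network is a tree, so the process ends and leaves exactly one term for each bus $j$, carried along the path from $j$ to $i$.

This path climbs from $j$ to some bus $k$ through $\alpha$-messages and then descends to $i$ through $\beta$-messages; either part may be empty. All coefficients on the way equal $1$, except for one factor $R_{kk}$, which is applied in Step 5 if $k=i$ and in Step 4 otherwise. This factor equals $R_{ij}$, because $\mathcal P_i\cap\mathcal P_j=\mathcal P_k$. Each line of the path lowers the time index by an integer between $0$ and $\tau_{\max}+1$. The term of bus $j\in\mathcal N$ is therefore $R_{ij}\lambda_j(t-s_{ij}(t))$ with
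\[
0\le s_{ij}(t)\le(\tau_{\max}+1)\,\dist(i,j)\le T.
\]
Replacing $R$ by $X$ gives the claim for $z\im$. \hfill$\square$

\end{document}
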